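# How many good truth assignments does a random $k$-SAT formula have per solution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a truth assignment good if it violates few clauses. We compare the number of good assignments of a random $k$-SAT formula on $N$ variables with the number of its solutions.

For every $k\ge3$ and every clause density below the satisfiability threshold, allowing $N\varepsilon$ violations ($\varepsilon$ small and fixed) multiplies the count by $\exp\{\Theta(N\varepsilon\log(1/\varepsilon))\}$ with high probability. The leading constant is $1$ wherever the replica symmetric formula for the number of solutions holds.

Random 2-SAT behaves differently. Allowing $\zeta$ violations, $1\le\zeta=o(N)$, multiplies the count by $(N/\zeta)^{(\gamma+o(1))\zeta}$, and we determine $\gamma$ at every density $\alpha<1$. It equals $1$ up to a critical density between $0.65$ and $0.70$, and then increases continuously to infinity. This transition lies inside the Gibbs uniqueness phase.

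## 1 Introduction

**Setup and Problem Statement.** Let $F$ be a formula on $N$ boolean variables with $M=\lfloor\alpha N\rfloor$ clauses, drawn independently and uniformly from the $2^k\binom Nk$ clauses of length $k$. Let $E(\underline x)$ be the number of clauses violated by the assignment $\underline x$, and put
$$\Xi(\zeta,F)=\#\{\underline x:E(\underline x)\le\zeta\},\qquad Z(\beta,F)=\sum_{\underline x}e^{-\beta E(\underline x)} .$$
Montanari and Shah [13] estimated the number $\Xi(N\varepsilon,F)$ of good assignments through the partition function $Z(\beta,F)$. We ask by how much good assignments outnumber solutions. For satisfiable $F$, this is measured by
$$\Delta(\zeta,F)=\log\frac{\Xi(\zeta,F)}{\Xi(0,F)} .$$

There is an obvious guess. One chooses $\zeta$ clauses to violate, and each changes the count by a bounded factor, so that $\Delta\approx\zeta\log(N/\zeta)$. This is easily seen to be a lower bound. The difficulty with the upper bound is that the violated clauses may be the rare ones whose removal releases a very large number of assignments. Local limits do not see such clauses.

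**Related Previous Work.** Theorem 4 of [13] approximates $\log\Xi(N\varepsilon,F)$ by a log-partition function within $NC\varepsilon^a$, for an unspecified $a>0$ and densities up to about $2k^{-1}\log k$. Chatterjee et al. [6] remarked that the gap between good assignments and solutions seems difficult to estimate. They counted solutions directly, and proved the replica symmetric formula below the Gibbs uniqueness threshold. For large $k$, He, Li and Yang [11] extended that formula to the condensation threshold. Abbe and Montanari [1] had earlier studied concentration of the number of solutions.

For $k=2$ the satisfiability threshold is $1$ [7]. Achlioptas et al. [2] proved Gibbs uniqueness and the replica symmetric formula for all $\alpha<1$. The atoms of the limiting law of the marginals were determined in [14].

For $k\ge3$, Carenini [5] proved that the satisfiability threshold $\alpha_{\rm c}(k)$ exists, and Achlioptas and Vorobyev [3] found its value. Deletion arguments [15, 18, 3] show that allowing $o(N)$ violations does not move it. These arguments concern the existence of assignments rather than their number. Finally, Panchenko [17] proved the Mézard–Parisi formula [12] for the free energy at positive temperature, matching the upper bounds of [9, 19]. We use his theorem.

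We know of no earlier determination of the order of $\Delta$, nor of a prediction of the transition that we find for $k=2$.

**Overview of Results.** For $k\ge3$ and $\zeta=N\varepsilon$, the guess has the right order throughout the satisfiable phase, including where replica symmetry is broken (Theorem 1). The reason is that the free energy approaches the entropy of solutions exponentially fast in $\beta$. The main step is an exponential moment bound for minimizers of the Mézard–Parisi functional, uniform in the temperature and in the number of levels. At replica symmetric densities the guess also has the right constant (Theorem 2).

For $k=2$ the constant is wrong above a critical density, and we compute the correct one for all $1\le\zeta=o(N)$ (Theorem 3). It is given by a moment equation, in the spirit of the Derrida–Hilhorst exponent of disordered Ising chains [8].

**Organization.** Section 2 states the results. Section 3 recalls the variational formula and proves the key lemmas. Section 4 proves the theorems, and Section 5 lists open questions. Appendix A adapts the deletion argument to counting.

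## 2 Preliminaries and Main Results

We write whp for "with probability tending to one as $N\to\infty$". For $\beta<\infty$ the limit $\phi(\alpha,\beta)=\lim N^{-1}\log Z(\beta,F)$ exists in probability [4]. One clause changes $\log Z$ by at most $\beta$, so the limit is the same if the number of clauses is Poisson, or if variables may repeat within a clause. Put
$$s(\alpha)=\lim_{\beta\to\infty}\phi(\alpha,\beta).$$
We have $\alpha_{\rm c}=\alpha_{\rm c}(k)\le2^k$, and $0\le s\le\phi\le\log2$ for $\alpha<\alpha_{\rm c}$.

**Theorem 1.** *For each $k\ge3$ there is $C=C(k)$ such that the following holds for $0<\alpha<\alpha_{\rm c}$. The sequence $N^{-1}\log\Xi(0,F)$ converges to $s(\alpha)$ in probability, and for all $\beta>0$,*
$$\phi(\alpha,\beta)-s(\alpha)\le\frac{C}{\alpha_{\rm c}-\alpha}\,e^{-(\alpha_{\rm c}-\alpha)\beta/C}.\tag{1}$$
*Moreover, there are $A,\varepsilon_0>0$, depending on $k$ and $\alpha$, such that for each fixed $\varepsilon\in(0,\varepsilon_0)$, whp*
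$$\varepsilon\log\frac1\varepsilon-A\varepsilon\;\le\;\frac{\Delta(N\varepsilon,F)}N\;\le\;\frac{C}{\alpha_{\rm c}-\alpha}\,\varepsilon\log\frac1\varepsilon .\tag{2}$$

For the next statement, let $d_+,d_-$ be independent ${\sf Poisson}(k\alpha/2)$ variables and $d=d_++d_-$. Let $\theta=1-e^{-\beta}$. Given independent copies $q_j,q_{a,j}$ of a random variable $q\in[0,1]$, define
$$\psi_a=1-\theta\prod_{j=1}^{k-1}q_{a,j},\qquad A_+=\prod_{a=1}^{d_+}\psi_a,\qquad A_-=\prod_{a=d_++1}^{d}\psi_a,\qquad S=A_++A_- .\tag{3}$$

**Definition 1.** A density $\alpha\in(0,\alpha_{\rm c})$ is *replica symmetric* if there is a random variable $q\in(0,1)$ such that, with $\theta=1$,
$$q\stackrel{\rm d}{=}A_-/S,\qquad s(\alpha)=\mathbb E\log S-(k-1)\alpha\,\mathbb E\log(1-q_1\cdots q_k).$$

In view of Theorem 1, this holds below the Gibbs uniqueness threshold for every $k\ge3$ [6, Theorem 1.1]. For large $k$ it holds below the condensation threshold $2^k\log2-\frac32\log2+o_k(1)$ [11, Theorems 1.1 and 1.3].

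**Theorem 2.** *Let $k\ge3$ and let $\alpha$ be replica symmetric. There are $A,\varepsilon_0>0$ such that for each fixed $\varepsilon\in(0,\varepsilon_0)$, whp*
$$\left|\frac{\Delta(N\varepsilon,F)}N-\varepsilon\log\frac1\varepsilon\right|\le A\varepsilon .$$

Now let $k=2$, $0<\alpha<1$ and $f(x)=\log(1+e^x)$. The equation
$$X\stackrel{\rm d}{=}\sum_{i=1}^{d_+}f(X_i)-\sum_{i=1}^{d_-}f(X_i'),\tag{4}$$
with $X_i,X_i'$ independent copies of $X$, has a unique solution among laws on $\mathbb R$ ([2]; see Lemma 6). It describes the log-likelihood ratio of a typical variable in a uniform solution.

**Theorem 3.** *Let $k=2$ and $0<\alpha<1$. The equation*
$$\alpha\,\mathbb E\,e^{tX}=1$$
*has a unique positive root $t_*(\alpha)$. For all integers $1\le\zeta_N=o(N)$,*
$$\frac{\Delta(\zeta_N,F)}{\zeta_N\log(N/\zeta_N)}\longrightarrow\gamma(\alpha):=\max\Big\{1,\frac1{2t_*(\alpha)}\Big\}\quad\text{in probability.}$$
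*The function $\gamma$ is continuous. There is $\alpha_{\rm g}\in(0.65,0.70)$ such that $\gamma=1$ on $(0,\alpha_{\rm g}]$ and $\gamma$ is strictly increasing on $[\alpha_{\rm g},1)$. As $\alpha\uparrow1$, $\gamma(\alpha)=\Theta(1/(1-\alpha))$.*

In particular, the assignments of a random 2-SAT formula that violate exactly one clause outnumber its solutions by a factor $N^{\gamma(\alpha)+o(1)}$.

## 3 Variational Formula and Key Lemmas

### 3.1 Variational formula

A *grid* is a sequence $0=m_0<m_1<\dots<m_r<1$. A *trial* consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$ and an $\mathcal F_r$-measurable variable $q\in[0,1]$. Put $\eta_r=q$, and let $\eta_{i-1}$ be the conditional law of $\eta_i$ given $\mathcal F_{i-1}$. The law $\pi$ of $\eta_0$ is the *law of the trial*.

We consider only symmetric trials, for which the trials $q$ and $1-q$ have the same law. For a fixed grid their laws form a convex set, which is compact in the iterated weak topology. Independent trials carry the product filtration, and $d_\pm$ are $\mathcal F_0$-measurable.

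For $B\ge0$ define
$$[B]_r=B,\qquad [B]_{i-1}=\mathbb E\big([B]_i^{m_i}\,\big|\,\mathcal F_{i-1}\big)^{1/m_i}.$$
If $B$ is a continuous function of finitely many independent trials, then $[B]_i$ is a continuous function of their variables $\eta_i$. The brackets are monotone, and multiplicative on functions of disjoint sets of trials. For $i\ge1$, $0\le j\le i$ and $t>0$,
$$[B+B']_i^{m_i}\le[B]_i^{m_i}+[B']_i^{m_i},\tag{5}$$
$$[B]_0^{m_i}\le\mathbb E\big([B]_i^{m_i}\,\big|\,\mathcal F_0\big),\qquad [B]_j^{-t}\le\mathbb E\big([B]_i^{-t}\,\big|\,\mathcal F_j\big).\tag{6}$$
For (5), note that $x\mapsto x^{m_i}$ is subadditive, and that $[B]_i^{m_i}$ is obtained from $B^{m_i}$ by taking conditional $L^p$ norms with $p\ge1$. Both parts of (6) follow from the monotonicity of power means.

For independent trials with laws $\pi_1,\dots,\pi_k$, let
$$\mathcal C(\pi_1,\dots,\pi_k)=-\mathbb E\log[1-\theta q_1\cdots q_k]_0 .$$
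This is a symmetric multilinear form. Write $\mathcal C(\pi)=\mathcal C(\pi,\dots,\pi)$ and, with $S$ as in (3),
$$\mathcal P_{\alpha,\beta}(\pi)=\mathbb E\log[S]_0+(k-1)\alpha\,\mathcal C(\pi).$$

The brackets have a standard representation [16, Chapter 2]. Label the root of the tree with leaf set $\mathbb N^r$ by $\eta_0\sim\pi$. Let each vertex draw its label independently from the label of its parent, so that each leaf $\omega$ receives a number $q(\omega)$. Let $w_\omega>0$ be the weights of an independent Ruelle cascade with parameters $m_1,\dots,m_r$. Using one independent labelling for each trial on which $B$ depends,
$$\mathbb E\log[B]_0=\mathbb E\log\sum_\omega w_\omega B(\omega).\tag{7}$$

By (7), Panchenko's theorem [17, Theorem 2.1] says that for all $k\ge2$ and $\alpha,\beta\in(0,\infty)$,
$$\phi(\alpha,\beta)=\inf\mathcal P_{\alpha,\beta}(\pi),\tag{8}$$
where the infimum is over all grids and trials. We have put the literal signs into $\mathcal F_0$. Allowing further randomness in $\mathcal F_0$ does not change the infimum [17, Section 4.4].

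We next define the cavity update. The variables
$$W_i=\prod_{j=1}^i\Big(\frac{[S]_j}{[S]_{j-1}}\Big)^{m_j}=[S]_i^{m_i}\prod_{j=0}^{i-1}[S]_j^{-(m_{j+1}-m_j)}\tag{9}$$
form a martingale with $W_0=1$. Let $\widehat{\mathbb P}=W_r\,\mathbb P$, and write $[\,\cdot\,]^\wedge_i$ for the brackets under $\widehat{\mathbb P}$. Downward induction on $i$ gives
$$[SB]_i=[S]_i\,[B]^\wedge_i .\tag{10}$$
Let $\widehat\pi$ be the law of the trial $\widehat q=A_-/S$ under $\widehat{\mathbb P}$. It is symmetric.

Adding one clause of random sign to (3) multiplies $S$ by $1-\theta q'q_1\cdots q_{k-1}$, where $q'$ is $\widehat q$ or $1-\widehat q$. Suppose the new trials have laws $\pi_1,\dots,\pi_{k-1}$. By (10), the expected change in $\log[S]_0$ is
$$-\,\mathcal C(\widehat\pi,\pi_1,\dots,\pi_{k-1}).\tag{11}$$

### 3.2 Key lemmas for $k\ge3$

The first lemma uses the convexity that underlies the bounds of [9, 19]. A one-level, zero-temperature statement of the same kind appears in [3].

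**Lemma 1.** *Fix $\alpha,\beta\in(0,\infty)$ and a grid. Then $\mathcal P_{\alpha,\beta}$ attains its minimum, and every minimizer satisfies $\widehat\pi=\pi$.*

**Proof.** Since $|\log S|\le\log2+\beta d$, the functional is continuous, so a minimizer $\pi$ exists.

The clauses in (3) form a Poisson process of total intensity $k\alpha$, marked by a sign and a sample from $\pi^{\otimes(k-1)}$. Differentiate along $\pi+t(\widehat\pi-\pi)$ at $t=0$. By (11), the first term of $\mathcal P$ contributes $-k(k-1)\alpha\,\mathcal C(\widehat\pi,\widehat\pi-\pi,\pi,\dots,\pi)$. The second contributes $k(k-1)\alpha\,\mathcal C(\pi,\widehat\pi-\pi,\pi,\dots,\pi)$. Minimality gives
$$\mathcal C(\widehat\pi-\pi,\widehat\pi-\pi,\pi,\dots,\pi)\le0 .\tag{12}$$

For a tuple of leaves $\underline\omega=(\omega_1,\dots,\omega_n)$, let $Q_\pi(\underline\omega)=\mathbb E\prod_lq(\omega_l)$. This is linear in $\pi$. Jensen's inequality, applied level by level, gives $Q_\pi(\underline\omega)\ge(\mathbb Eq)^n=2^{-n}$. Expanding the logarithm in (7), the left side of (12) equals
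$$\sum_{n\ge1}\frac{\theta^n}n\sum_{\underline\omega}\mathbb E(w_{\omega_1}\cdots w_{\omega_n})\,\big(Q_{\widehat\pi}(\underline\omega)-Q_\pi(\underline\omega)\big)^2\,Q_\pi(\underline\omega)^{k-2}.$$
Hence $Q_{\widehat\pi}=Q_\pi$.

These moments determine the law. Let $\mathcal G_r$ be the set of monomials in $q$. Let $\mathcal G_{i-1}$ consist of the finite products of functions $\eta\mapsto\int g\,{\rm d}\eta$ with $g\in\mathcal G_i$. Each class is closed under products. By downward induction and the Stone–Weierstrass theorem, each separates points and therefore determines measures. The integrals of functions in $\mathcal G_0$ against $\pi$ are the numbers $Q_\pi(\underline\omega)$. ∎

For $\alpha<\alpha_{\rm c}$ put $h=h(\alpha)=\min\{(\alpha_{\rm c}-\alpha)/2,\;k^{-2}\}$. Note that $h\ge(\alpha_{\rm c}-\alpha)/(k^22^k)$.

**Lemma 2.** *Let $0<\alpha<\alpha_{\rm c}$. If $\pi$ is a minimizer as in Lemma 1 and $\mathcal P_{\alpha,\beta}(\pi)\le1$, then $\mathcal C(\pi)\le2/h$. Moreover, $s$ is continuous on $(0,\alpha_{\rm c})$.*

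**Proof.** Raising the density by $h$ adds ${\sf Poisson}(kh)$ clauses to $S$. By (11) and Lemma 1, the first of them lowers $\mathbb E\log[S]_0$ by $\mathcal C(\pi)$. The others can only lower it further. By (8) and $h\le k^{-2}$,
$$0\le\phi(\alpha+h,\beta)\le\mathcal P_{\alpha+h,\beta}(\pi)\le1-\big(1-e^{-kh}-(k-1)h\big)\mathcal C(\pi)\le1-\tfrac h2\,\mathcal C(\pi).$$

For the same reason, the derivative of $\alpha'\mapsto\mathcal P_{\alpha',\beta}(\pi)$ at $\alpha$ is $-\mathcal C(\pi)$. Its second derivative is bounded by $k^2\beta$, because one clause changes $\log[S]_0$ by an amount in $[-\beta,0]$. Taking grids whose minima approach $\phi(\alpha,\beta)$, we get
$$0\le\phi(\alpha-t,\beta)-\phi(\alpha,\beta)\le2t/h+k^2\beta t^2\qquad(0<t<\alpha).$$
Since $h(\cdot)$ is nonincreasing, subdividing $[\alpha-t,\alpha]$ removes the quadratic term. Now let $\beta\to\infty$. ∎

Lemma 2 controls only a first moment. The next lemma will turn it into an exponential moment. Fix the following constants, which depend only on $k$:
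$$x_*=\log(4k),\qquad L=e^{8x_*}+1,\qquad\Lambda=k2^k,\qquad K=2e^{\Lambda L/4}.$$

**Lemma 3.** *There is $\delta_*=\delta_*(k)\in(0,1)$ with the following property. Let $\xi,v\ge0$ be random variables. Let $v_1,v_2,\dots$ be independent copies of $v$, and let $n$ be an independent Poisson variable of mean at most $\Lambda$. Suppose that for all $x\ge0$,*

1. $\mathbb P(v>x)\le\mathbb P(\xi>x)^2$,
2. $\mathbb P(\xi>x)\le K\,\mathbb P(1+v_1+\dots+v_n>x)^{3/4}$,
3. $\mathbb P(\xi>x_*)\le\delta_*$.

*Then $\mathbb Ee^{8v}\le L$.*

**Proof.** The function $H(T)=\mathbb Ee^{8\min(v,T)}$ is continuous, and $H(x_*)\le L-1$. Suppose that $T\ge x_*$ and $H(T)\le L$.

For $x\le T$, the event on the right side of condition 2 is unchanged when each $v_a$ is truncated at $T$. Markov's inequality then gives $\mathbb P(\xi>x)\le K'e^{-6x}$, where $K'=Ke^{6+3\Lambda L/4}$. By conditions 1 and 3,
$$\mathbb P(v>x)\le\delta_*^{1/3}K'^{5/3}e^{-10x}\qquad(x_*\le x\le T).$$
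Therefore
$$H(T)\le e^{8x_*}+\int_{x_*}^T8e^{8x}\,\mathbb P(v>x)\,{\rm d}x\le L-1+4\delta_*^{1/3}K'^{5/3}.$$
Choose $\delta_*$ so that the right side is at most $L-\frac12$. Then $H$ never enters $(L-\frac12,L]$, so by continuity it stays below $L$. Let $T\to\infty$. ∎

Put $m_*=h\delta_*^k/4$. Call a grid *fine* for $\beta$ if it contains $m_*$, if $m_1\le1/\beta$, and if $m_i\le2m_{i-1}$ whenever $i\ge2$ and $m_i\le m_*$.

Any grid becomes fine after adding $m_*,m_*/2,\dots,m_*/2^I$ with $I$ large. This does not increase the minimum of $\mathcal P$, since the new levels need not carry any randomness.

**Lemma 4.** *Let $k\ge3$ and $0<\alpha<\alpha_{\rm c}$. Let $\pi$ minimize $\mathcal P_{\alpha,\beta}$ on a fine grid, with value at most $1$. Then for every $i\ge1$ with $m_i\le m_*$,*
$$\mathbb E[A_+]_i^{-8m_i}\le e^{\Lambda L},\qquad\mathbb EW_i^4\le K^4 .$$

**Proof.** Put $\xi^{(i)}=-m_i\log[1-q]_i$ and $v^{(i)}_a=-m_i\log[\psi_a]_i$. We prove by induction on $i$ that
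$$\mathbb E\exp(8v^{(i)}_1)\le L.\tag{13}$$
Since $[A_+]_i^{-m_i}=\exp\sum_{a\le d_+}v^{(i)}_a$, this implies the first claim at level $i$.

For the second claim, apply the weighted arithmetic–geometric mean inequality to (9), and then (6). Since $A_+\le S\le2$,
$$\mathbb EW_i^4\le16\sum_{j<i}\frac{m_{j+1}-m_j}{m_i}\,\mathbb E[S]_j^{-4m_i}\le16\,\mathbb E[A_+]_{i-1}^{-4m_i}\le16\,\mathbb E[A_+]_i^{-4m_i}.\tag{14}$$
As $A_+\le1$, the second claim follows from the first.

If $m_i\beta\le x_*$, then (13) holds because $\psi_a\ge e^{-\beta}$. This covers $i=1$. Now suppose that $m_i\beta>x_*$ and that (13) holds at level $i-1$. We check the three conditions of Lemma 3.

*Condition 1.* We have $\psi_a\ge1-q_{a,j}$ for every $j$. So $v_a^{(i)}$ is at most the minimum of $k-1\ge2$ independent copies of $\xi^{(i)}$.

*Condition 2.* By Lemma 1 and (10), $\xi^{(i)}$ has the law, under $\widehat{\mathbb P}$, of
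$$m_i\log[S]_i-m_i\log[A_+]_i\;\le\;1+\sum_{a\le d_+}v_a^{(i)} .$$
The right side is $\mathcal F_i$-measurable, and $\widehat{\mathbb P}$ has density $W_i$ on $\mathcal F_i$. Since $4m_i\le8m_{i-1}$, the middle bound in (14) and the induction hypothesis give $\mathbb EW_i^4\le16e^{\Lambda L}=K^4$. Hölder's inequality gives the condition.

*Condition 3.* We have $1-\theta q_1\cdots q_k\le e^{-\beta}+\sum_j(1-q_j)$. If all $k$ copies of $\xi^{(i)}$ exceed $x_*$, then (5) gives
$$[1-\theta q_1\cdots q_k]_i^{m_i}\le(k+1)e^{-x_*}\le\tfrac12 .$$
By $-\log y\ge1-y$ and (6),
$$m_i\,\mathcal C(\pi)\ge1-\mathbb E[1-\theta q_1\cdots q_k]_i^{m_i}\ge\tfrac12\,\mathbb P(\xi^{(i)}>x_*)^k .$$
Lemma 2 now gives $\mathbb P(\xi^{(i)}>x_*)^k\le4m_*/h=\delta_*^k$.

Lemma 3 yields (13) at level $i$. ∎

The last lemma for $k\ge3$ is proved in Appendix A.

**Lemma 5.** *For $k\ge3$ and $0<\alpha<\alpha_{\rm c}$, $N^{-1}\log\Xi(0,F)\to s(\alpha)$ in probability.*

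### 3.3 Key lemmas for $k=2$

Condition 1 of Lemma 3 fails for $k=2$, and we will see that $X$ then has only some exponential moments.

Fix $0<\alpha<1$. Consider the random tree in which each vertex has independent ${\sf Poisson}(\alpha)$ numbers of *forward* and *backward* children. Each vertex $v$ carries a literal $\ell_v$. A forward child $w$ represents the clause $\bar\ell_v\vee\ell_w$, and a backward child represents $\ell_v\vee\ell_w$. Let $\Gamma_v$ be the set of vertices reached from $v$ by forward steps, including $v$. It is a subcritical branching process, so $|\Gamma_v|$ has an exponential tail. We drop the subscript at the root.

Cut the tree at a finite depth, and let the *field* at $v$ be the log-odds that $\ell_v$ is false in the subtree below $v$. At inverse temperature $\beta$, the fields satisfy
$$X_v=\sum_{w\text{ forward}}f_\beta(X_w)-\sum_{w\text{ backward}}f_\beta(X_w),\qquad f_\beta(x)=f(x)-f(x-\beta).\tag{15}$$
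The function $f_\beta$ increases from $0$ to $\beta$ on $[-\infty,\infty]$, and $f_\beta\le f$.

Take the smallest and largest values of $X_v$ over all choices of fields $r$ generations below $v$. As $\beta\to\infty$ they converge to $\underline X_v^r$ and $\overline X_v^r$, defined by $\underline X^0_v=-\infty$, $\overline X^0_v=+\infty$ and
$$\overline X_v^{r+1}=\sum_{w\text{ forward}}f(\overline X_w^r)-\sum_{w\text{ backward}}f(\underline X_w^r),$$
together with the equation in which the bars are exchanged. No undefined difference occurs, since $\underline X^r_w<+\infty$.

The next fact is from [2]. We include its short proof.

**Lemma 6.** *Almost surely, $\underline X^r$ and $\overline X^r$ converge to a common limit $X$. Its law is symmetric and is the unique solution of (4). Moreover, $f(X)\le|\Gamma|\log2$.*

**Proof.** The monotone limits $\underline X\le\overline X$ satisfy the same recursion, and $\underline X\stackrel{\rm d}{=}-\overline X$. Since $f(x)\le\log2+\max(x,0)$, induction over $\Gamma$ gives $f(\overline X)\le|\Gamma|\log2$. So both limits are integrable. As $f(x)-f(-x)=x$,
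$$\mathbb E(\overline X-\underline X)=2\alpha\,\mathbb E\{f(\overline X)-f(-\overline X)\}=2\alpha\,\mathbb E\overline X=\alpha\,\mathbb E(\overline X-\underline X).$$
Thus $\underline X=\overline X$. Any solution of (4), placed at depth $r$, produces a root value between $\underline X^r$ and $\overline X^r$. This gives uniqueness. ∎

We need an upper bound on the fields that holds for all boundary conditions and all large $\beta$. Let $D_v=\sum_{w\text{ backward}}f(X_w)$, with the limiting fields of Lemma 6. Let $D_v^r$ be the infimum of the backward sum in (15), over all $\beta\ge\beta_r$ and all fields $r$ generations below the backward children of $v$. Then $0\le D_v^r\le D_v$. By Lemma 6 we can choose the constants $\beta_r$ so that $D_v^r\to D_v$ in probability.

On the finite tree $\Gamma$, define
$$Y_v^r=\sum_{w\text{ forward}}f(Y_w^r)-D_v^r .\tag{16}$$
The variables $D_v^r$, $v\in\Gamma$, are i.i.d. given $\Gamma$. The root value $Y^r$ bounds the root field from above for every $\beta\ge\beta_r$ and all such boundary fields. Also $Y^r\ge X$.

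Write $G(t)=\mathbb Ee^{tX}=\mathbb E\cosh(tX)$.

**Lemma 7.** *If $t_0>0$ and $\alpha G(t_0)<1$, then $\mathbb Ee^{tY^r}<\infty$ for some $r$ and some $t>t_0$.*

**Proof.** Since $G(t_0)e^{-\alpha G(t_0)}<1/(e\alpha)$, we can fix $\kappa>0$ such that
$$G(t_0)e^{-\alpha G(t_0)}<e^{-1-\kappa}/\alpha .$$
Let $b_t(y)$ be the positive part of $(1+e^y)^t-(1+\kappa)e^{ty}$. It is continuous, and bounded uniformly for $t$ near $t_0$.

Let $Y^{r,n}$ be the root value in (16) when only the first $n$ generations of $\Gamma$ are kept. It increases to $Y^r$. Put $g_n=\mathbb Ee^{tY^{r,n}}$. The Poisson generating function gives
$$g_{n+1}=\mathbb Ee^{-tD^r}\exp\{\alpha\,\mathbb E(1+e^{Y^{r,n}})^t-\alpha\}\le c_n\,e^{\alpha(1+\kappa)g_n},$$
where $c_n=\mathbb Ee^{-tD^r}\exp\{\alpha\,\mathbb Eb_t(Y^{r,n})-\alpha\}$.

Let $n,r\to\infty$ and $t\to t_0$ jointly. Since $\Gamma$ is finite, $Y^{r,n}\to X$ in probability. So the limit of $c_n$ is at most
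$$\mathbb Ee^{-t_0D}\exp\{\alpha\,\mathbb E(1+e^X)^{t_0}-\alpha G(t_0)-\alpha\}=G(t_0)e^{-\alpha G(t_0)},$$
where we used (4). Hence there is $n_0$ such that $c_n\le e^{-1-\kappa}/\alpha$ whenever $n,r\ge n_0$ and $|t-t_0|\le1/n_0$. In this range, $g_n\le1/\alpha$ implies $g_{n+1}\le1/\alpha$.

It remains to start the induction. The variable $Y^{r,n_0}$ is at most the size of the first $n_0$ generations of $\Gamma$, which has all exponential moments. As $r\to\infty$, it converges in probability to a variable that is at most $X$. By dominated convergence, $g_{n_0}<1/\alpha$ for large $r$ and for $t>t_0$ close to $t_0$. Monotone convergence then gives $\mathbb Ee^{tY^r}\le1/\alpha$. ∎

**Lemma 8.** *Let $t_*=\sup\{t:G(t)<\infty\}$. Then $0<t_*<\infty$ and $\alpha G(t_*)=1$. The function $t_*(\alpha)$ is continuous and strictly decreasing, with $t_*(0.65)>\frac12>t_*(0.70)$. As $\alpha\uparrow1$, $t_*(\alpha)=\Theta(1-\alpha)$.*

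**Proof.** *The equation.* Lemma 6 gives $t_*>0$. Define
$$\rho_t(x)=\cosh(tf(x))+\cosh(tf(-x))-\cosh(tx)-1=4\cosh\frac{tx}2\,\sinh\frac{tf(x)}2\,\sinh\frac{tf(-x)}2 ,$$
and let $R(t)=\mathbb E\rho_t(X)$. This is strictly increasing in $t\ge0$ where it is finite.

By (4), $\log G(t)=2\alpha\{\mathbb E\cosh(tf(X))-1\}$. When $G(t)<\infty$, the symmetry of $X$ turns this into
$$\log G(t)-\alpha\{G(t)-1\}=\alpha R(t).\tag{17}$$
The left side decreases in $G$ for $G\ge1/\alpha$, while $G$ and $R$ both increase strictly in $t$. So $G<1/\alpha$ on $[0,t_*)$. It follows that $t_*<\infty$ and, by monotone convergence, that $\alpha G(t_*)\le1$. Strict inequality would contradict Lemma 7, because $X\le Y^r$. Thus $\alpha G(t_*)=1$, and (17) gives
$$R(t_*)=\frac{\alpha-1-\log\alpha}\alpha .\tag{18}$$

*Monotonicity.* If $\varphi$ is convex, so is $x\mapsto\varphi(f(x))+\varphi(-f(x))$. The right side of (4) is a Poisson sum of terms $\pm f(X_i)$ with fair signs. It is therefore increasing in the convex order, both as a function of the law of the $X_i$ and as a function of $\alpha$.

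Let $\alpha<\alpha'$, and iterate (4) at density $\alpha$ starting from $0$. Every iterate is dominated in the convex order by the solution at $\alpha'$. Lemma 6 and Fatou's lemma give $G_\alpha\le G_{\alpha'}$. Hence $\alpha G_\alpha(t_*(\alpha'))<1$, which means $t_*(\alpha)>t_*(\alpha')$.

*Continuity.* The law of $X$ is weakly continuous in $\alpha$, because it is sandwiched by the finite-depth bounds of Lemma 6. Let $\alpha_n\to\alpha\in(0,1)$. By monotonicity we may assume that $t_*(\alpha_n)\to t\in(0,\infty)$. Locally uniformly in $t$, we have $\rho_t(x)=O(e^{-|x|}\cosh tx)$. Also $G_{\alpha_n}(t_*(\alpha_n))=1/\alpha_n$ is bounded. So (18) passes to the limit by uniform integrability, and $t=t_*(\alpha)$.

*Numerical bounds.* Put $c=\cosh(x/2)\ge1$ and $w=\sqrt{1+1/c}$. Direct substitution gives
$$\rho_{1/2}(x)=\frac1{w+1}+\frac w2-1 .$$
This is convex and increasing in $w\ge1$, hence convex and decreasing in $c$. Its maximum, at $c=1$, is less than $0.1214$. At $\alpha=0.65$ the right side of (18) exceeds $0.1242$, so $t_*>\frac12$.

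At $\alpha=0.7$, suppose that $t_*\ge\frac12$. Then $\mathbb E\cosh(X/2)\le1/0.7$. Jensen's inequality, with $w=\sqrt{1.7}$, gives $R(t_*)\ge R(\frac12)>0.0859$. This is impossible, since the right side of (18) is less than $0.0810$.

*Behavior near $1$.* For $t\le\frac12$, the product formula gives $\rho_t(x)=O(t^2)$ uniformly in $x$. Also $R(t)\ge\mathbb P(d=0)\rho_t(0)\ge e^{-2}t^2\log^22$. The right side of (18) is $\Theta((1-\alpha)^2)$, which proves the last claim. ∎

## 4 Proofs of Theorems

All three theorems use the following lower bound. A given clause shares no variable with any other clause with probability $e^{-k^2\alpha}+o(1)$. By the bounded differences inequality, there are whp at least $cN$ such clauses, for some $c>0$. Each has one violating and $2^k-1$ satisfying assignments. Hence, for $\alpha<\alpha_{\rm c}$, whp for all integers $1\le\zeta\le cN$,
$$\Delta(\zeta,F)\ge\log\Big\{\binom{\lceil cN\rceil}\zeta2^{-k\zeta}\Big\}\ge\zeta\log\frac N\zeta-O(\zeta).\tag{19}$$
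The upper bounds use
$$\Xi(\zeta,F)\le e^{\beta\zeta}Z(\beta,F).\tag{20}$$

### 4.1 Proof of Theorem 1

The convergence statement is Lemma 5. To prove (1), fix $\beta<\beta'<\infty$ and $0<\kappa<\frac14$. By (8) and Lemma 1, there is a grid that is fine for $\beta'$, and a minimizer $\pi$ on it, with
$$\mathcal P_{\alpha,\beta'}(\pi)\le\phi(\alpha,\beta')+\kappa\le1 .$$
We use $\pi$ as a trial at $\beta$.

Let $S$, $A_+$, $W_i$ and $\widehat{\mathbb P}$ refer to $\beta'$. Let $\widetilde S$ be the sum (3) at $\beta$, built from the same variables. Then $\widetilde S\le S+de^{-\beta}$. The term $\mathcal C(\pi)$ increases with the inverse temperature, so by (8) and (10),
$$\phi(\alpha,\beta)-\mathcal P_{\alpha,\beta'}(\pi)\le\mathbb E\log\frac{[\widetilde S]_0}{[S]_0}=\widehat{\mathbb E}\log[\widetilde S/S]_0^\wedge .$$

Let $i$ be the level with $m_i=m_*$. By (6) under $\widehat{\mathbb P}$, Jensen's inequality, (10) and (5), the last expression is at most
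$$\frac1{m_*}\log\widehat{\mathbb E}\Big(\frac{[\widetilde S]_i}{[S]_i}\Big)^{m_*}\le\frac{e^{-m_*\beta}}{m_*}\,\mathbb E\big(W_i\,d\,[A_+]_i^{-m_*}\big).$$
By Hölder's inequality with exponents $4,2,4$ and Lemma 4, the expectation on the right is bounded by a constant $C_1(k)$. Letting $\kappa\to0$ and then $\beta'\to\infty$, we obtain
$$\phi(\alpha,\beta)-s(\alpha)\le C_1e^{-m_*\beta}/m_* .$$
Since $m_*\ge c(k)(\alpha_{\rm c}-\alpha)$, this proves (1).

Now take $\beta=m_*^{-1}\log(1/\varepsilon)$ in (20). With Lemma 5 this gives, whp,
$$N^{-1}\Delta(N\varepsilon,F)\le m_*^{-1}\{\varepsilon\log(1/\varepsilon)+(C_1+1)\varepsilon\}.$$
Together with (19), this proves (2). ∎

### 4.2 Proof of Theorem 2

Let $q$ be as in Definition 1, and take $\theta=1$ in (3). Put $y=-\log(1-q)$ and $u_a=-\log\psi_a$. Then $u_a$ is at most the minimum of two independent copies of $y$. Also, $y$ is stochastically dominated by $\log2+\sum_{a\le d_+}u_a$.

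Since $y$ is finite, there is $m\in(0,1)$ with $\mathbb P(my>x_*)\le\delta_*$. Lemma 3, applied to $my$ and $mu_1$, gives $\mathbb Ee^{8mu_1}<\infty$. Furthermore, for $t>0$,
$$\mathbb Ee^{2tu_1}\le(\mathbb Ee^{ty})^2\le4^t\exp\{k\alpha\,\mathbb Ee^{tu_1}\}.$$
Doubling $t$ repeatedly shows that $u_1$ has all exponential moments. Thus $\mathbb EA_+^{-2}<\infty$, and so $\mathbb E(d/S)<\infty$.

Use $q$ as an $\mathcal F_0$-measurable trial in (8). As in Section 4.1,
$$\phi(\alpha,\beta)-s(\alpha)\le\mathbb E\log(1+de^{-\beta}/S)\le e^{-\beta}\,\mathbb E(d/S).$$
The theorem follows from Lemma 5, (19), and (20) with $\beta=\log(1/\varepsilon)$. ∎

### 4.3 Proof of Theorem 3

Lemma 8 gives the statements about $t_*$ and $\gamma$, with $\alpha_{\rm g}$ defined by $t_*(\alpha_{\rm g})=\frac12$. It remains to prove the convergence. Write $\zeta=\zeta_N$.

We explore $F$ by *opening* variables, that is, revealing all the clauses that contain them. Given the history, the unrevealed clauses are independent and uniform among those that avoid the opened variables. Hence an opening reveals a binomial number of clauses, with fair signs and with their other endpoints uniform among the unopened variables.

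**Upper bound.** Fix $0<b<\min\{1,2t_*\}$. By Lemmas 7 and 8, we can fix $r$ with $\mathbb Ee^{bY^r/2}<\infty$.

Let $p_a(\beta)$ be the probability that clause $a$ is violated under the Boltzmann distribution, and let $I_a=\int_\beta^\infty p_a(\beta')\,{\rm d}\beta'$. For satisfiable $F$,
$$\log Z(\beta,F)-\log\Xi(0,F)=\sum_aI_a .\tag{21}$$

Fix $a=\ell_1\vee\ell_2$. From each of $\ell_1,\ell_2$, explore the part of $F\setminus a$ on which $Y^r$ depends. It consists of the forward descendants, their backward children, and $r$ further generations below those children. Stop if an opening meets some variable for a second time, or if more than $\log^2N$ clauses have been revealed. Call $a$ *regular* if neither happens.

On the Poisson tree, the size of the corresponding region has an exponential tail. Each sequence of offspring numbers with total at most $\log^2N$ has probability at most $1+o(1)$ times its probability on the tree, uniformly in the sequence.

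Suppose that $a$ is regular and $\beta'\ge\beta_r$, and condition on the values of the unopened variables. The fields $X_1,X_2$ at the two literals are at most $Y_1^r,Y_2^r$. So the odds that $a$ is violated are
$$\frac{e^{-\beta'+X_1+X_2}}{1+e^{X_1}+e^{X_2}}\le e^{-\beta'}V,\qquad V=e^{(Y_1^r+Y_2^r)/2}.$$
For $\beta\ge\beta_r$, integration gives $I_a\le\log(1+e^{-\beta}V)\le b^{-1}e^{-b\beta}V^b$. On the tree, $Y_1^r$ and $Y_2^r$ are independent. Therefore
$$\mathbb E(I_a;\ a\text{ regular})=O(e^{-b\beta}).\tag{22}$$

Suppose next that $a$ is not regular and $F$ is satisfiable. Choose a literal of $a$ that is true in some solution. Let $U$ be the set of literals reachable from it by implications of $F$, including itself. This set contains no complementary pair. Making all literals of $U$ true satisfies $a$ and violates no new clause, and this map is at most $2^{|U|}$-to-one. Hence $p_a(\beta')\le\min\{1,2^{|U|}e^{-\beta'}\}$ and $I_a\le1+|U|$.

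The exploration exceeds $\log^2N$ clauses with probability $O(N^{-3})$. For $n\le\log^2N$, it stops at a repeated variable with $n$ clauses revealed with probability $O(n^2e^{-cn}/N)$. In that case, every literal of $U$ is reached from a literal on one of the at most $n+2$ variables already met, by a path of unrevealed clauses on distinct variables. The expected number of such paths of length $j$ from a given literal is at most $(\alpha+o(1))^j$. So the conditional expectation of $|U|$, on the event that $F$ is satisfiable, is $O(n)$. Summing over $n$,
$$\mathbb E(I_a;\ a\text{ not regular},\ F\text{ satisfiable})=O(1/N).\tag{23}$$

Take $\beta=b^{-1}\log(N/\zeta)$, which tends to infinity. By (22) and (23), the expectation of (21) on the event that $F$ is satisfiable is $O(\zeta)$. Markov's inequality and (20) give, whp,
$$\Delta(\zeta,F)\le(b^{-1}+o(1))\,\zeta\log(N/\zeta).$$
Letting $b\uparrow1/\gamma$ proves the upper bound.

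**Lower bound.** By (19), it suffices to prove the bound with constant $1/(2t_*)$. Fix $t>t_*$ and $\kappa\in(0,1)$. Let $p_0=\alpha^2e^{-2\alpha}/2$ be the probability that a vertex has two forward children and no backward child.

The function $e^{tx}\,\mathbb P(X>x)$ is unbounded on $x>0$, since otherwise $G$ would be finite beyond $t_*$. Choose $x_0>0$ with $\mathbb P(X>x_0)>2p_0^{-1}e^{-tx_0}$. By Lemma 6 there are a depth $r$ and a finite family $\mathcal A$ of depth-$r$ ordered trees, all with $\underline X^r>x_0$, whose total probability is at least $2p_0^{-1}e^{-tx_0}$.

Put
$$j=\Big\lfloor\frac{1-\kappa}{2tx_0}\log\frac N\zeta\Big\rfloor ,$$
and fix a full binary tree with $j$ leaves and only forward edges. Replace each leaf by a member of $\mathcal A$. Since $f(x)\ge x$, the zero-temperature field at the root is at least $jx_0$ for every feasible boundary condition. On the Poisson tree, these trees have total probability at least $2^je^{-tjx_0}$.

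A *pattern* is a clause of $F$ with such a tree attached to each of its literals, on distinct variables, such that the variables other than the boundary ones occur in no further clause. A pattern has $O(j)$ variables and bounded inner degrees.

We search for disjoint patterns in successive attempts. An attempt reveals a new clause and opens the variables below it one at a time. It fails as soon as it meets a variable seen earlier or departs from the allowed shapes.

Suppose that at most $\delta N$ clauses have been revealed. Then each allowed outcome of an opening has probability at least $1-O(\delta)$ times its probability on the tree. For a small constant $\delta$, the conditional probability of success is therefore at least
$$2^{-j}\big(2^je^{-tjx_0}\big)^2\ge(\zeta/N)^{1-\kappa}.$$

An attempt opens $O(j)$ variables, and the number of clauses revealed by an opening is dominated by a ${\sf Binomial}(M,3/N)$ variable. So for a small constant $\delta'$, whp $\lfloor\delta'N/j\rfloor$ attempts reveal fewer than $\delta N$ clauses. Outside an event of probability $o(1)$, the number of successes then dominates a binomial variable whose mean is of order $\zeta(N/\zeta)^\kappa/j\gg\zeta$. Hence whp $F$ contains $\zeta$ variable-disjoint patterns.

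Delete their central clauses. Fix any assignment of the variables that are not inner variables of these patterns, and suppose it extends to a solution of $F$. The number of its extensions factorizes over the patterns. After the deletion, each literal of a deleted clause is true in at most a fraction $e^{-jx_0}$ of the extensions to its pattern. So each deletion multiplies the number of extensions by at least $e^{jx_0}/2$.

Every solution of the reduced formula violates at most $\zeta$ clauses of $F$. Thus, whp,
$$\Delta(\zeta,F)\ge\zeta(jx_0-\log2)=\Big(\frac{1-\kappa}{2t}-o(1)\Big)\zeta\log\frac N\zeta .$$
Letting $t\downarrow t_*$ and $\kappa\downarrow0$ completes the proof. ∎

## 5 Discussion and Future Work

The difference between $k=2$ and $k\ge3$ has a simple source. For one clause to push a variable strongly, all its other literals must be nearly forced. When $k\ge3$ this squares the tail probability at each step of the recursion. When $k=2$ it does not, and above $\alpha_{\rm g}$ rare implication trees dominate the count.

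Two questions remain open for $k\ge3$. First, Theorems 1 and 2 treat a small linear number of violations, and we have not proved their upper bounds for bounded $\zeta$. Second, at densities that are not replica symmetric, we determine the order of $\Delta$ but not its constant.

Suppose that the solutions condense on frozen clusters with Parisi parameter $m<1$. Heuristically, one cluster carries all but a fraction $e^{-x}$ of the mass with probability about $e^{-mx}$, and a single clause can destroy it. We therefore conjecture that the constant in that phase is $1/m$.

## Appendix A. Proof of Lemma 5

The upper bound follows from $\Xi(0,F)\le Z(\beta,F)$. For the lower bound we adapt the deletion argument of [15, 18, 3] from existence to counting. The replacement of short clauses by full ones goes back to Friedgut [10] and was developed by Carenini [5]. A counting version appears in [1]. Splitting the clauses at a variable by sign is from [15], and partial assignments are used in [18].

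A *partial assignment* is an element of $\{0,1,*\}^n$ with at most $n/2$ stars. A starred variable satisfies both of its literals. For large $n$, a given partial assignment violates a random $k$-clause with probability at least $c_0=c_0(k)>0$.

**Lemma 9.** *For $k\ge3$ there is $c>0$ such that the following holds for large $n$. Let $\mathcal S$ be a set of partial assignments, let $y>0$ and $\delta\ge1/n$, and let $j\ge0$ and $g\ge1$ be integers. Suppose that $j$ independent random $(k-1)$-clauses leave fewer than $y$ elements of $\mathcal S$ with probability greater than $j\delta$. Then $jg$ independent random $k$-clauses leave fewer than $k^jy$ elements, except with probability at most $e_j=(k^j-1)\exp(-cg\delta^{3/2})$.*

**Proof.** We use induction on $j$, the case $j=0$ being trivial. Call a literal *costly* if the elements of $\mathcal S$ that satisfy it obey the conclusion for $j-1$.

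With probability greater than $\delta$, the first short clause leaves a set that obeys the hypothesis for $j-1$. In that case all its literals are costly. So the costly literals form a fraction at least $\frac12\delta^{1/(k-1)}$ of all literals, and in particular there are at least $\sqrt n$ of them. A random $k$-clause therefore consists of costly literals with probability at least $c\delta^{k/(k-1)}\ge c\delta^{3/2}$.

Except with probability $\exp(-cg\delta^{3/2})$, such a clause occurs among the first $g$. Apply the remaining $(j-1)g$ clauses to the $k$ subsets of $\mathcal S$ that satisfy its literals. The total failure probability is at most $ke_{j-1}+\exp(-cg\delta^{3/2})\le e_j$. ∎

Fix $\alpha'\in(\alpha,\alpha_{\rm c})$ and a small $\varepsilon>0$, and put $T=\alpha'N$. Let random clauses arrive at rate one, and let $F$ consist of the first $M$.

For $0\le v\le N$, let $Z_v(t)$ count the partial assignments that satisfy the clauses present at time $t$ and have at most $\varepsilon N$ stars, all among the first $v$ variables. Define
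$$\tau_v(x)=\min\big\{T,\ \inf\{t\ge0:Z_v(t)<e^x\}\big\}.$$
This is nondecreasing in $v$ and nonincreasing in $x$. The constants below depend only on $k$ and $\alpha'$.

**Step 1: one variable.** We show that, uniformly in $v$ and $x$,
$$\mathbb E\big(\tau_v(x)-\tau_{v-1}(x)\big)^{7/6}=O(1).\tag{24}$$

Consider partial assignments of the variables other than $v$, with at most $\varepsilon N$ stars, all among the first $v-1$. Let $\mathcal S_t$ be the set of those that satisfy the clauses present at time $t$ that do not contain $v$.

Split the clauses containing $v$ that arrive by time $T$ according to the sign of $v$, and remove $v$ from them. This gives two independent formulas $H_+,H_-$, independent of $(\mathcal S_t)$. Each has ${\sf Poisson}(k\alpha'/2)$ random $(k-1)$-clauses. We have $Z_v(t)\le3|\mathcal S_t|$. For $t\le T$, $Z_{v-1}(t)$ is at least the number of elements of $\mathcal S_t$ that satisfy $H_+$, and likewise for $H_-$.

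Let $u\le T$ be large, and put $\delta=u^{-3/5}$ and $J=\lceil\log u\rceil$. Let $\sigma$ be the first time $t$ at which $H_+$ has conditional probability at least $2J\delta$, given $\mathcal S_t$, of leaving fewer than $e^x$ elements of $\mathcal S_t$.

If $\tau_{v-1}(x)<\min\{\sigma,T\}$, then both $H_+$ and $H_-$ leave fewer than $e^x$ elements just before $\sigma$. This has probability at most $(2J\delta)^2$.

The formula $H_+$ has more than $J$ clauses with probability at most $u^{-2}$. So $\mathcal S_\sigma$ satisfies the hypothesis of Lemma 9 with $j=J$ and $y=e^x$. Except with exponentially small probability, at least $u/2$ clauses avoiding $v$ arrive in $(\sigma,\sigma+u]$. Apply Lemma 9 to the first $Jg$ of them, with $g=\lfloor u/(4J)\rfloor$. By Markov's inequality, the others reduce the count by a further factor $3k^J$, except with probability $3k^J(1-c_0)^{u/4}$.

Since $g\delta^{3/2}$ is of order $u^{1/10}/\log u$, the total failure probability is $O(u^{-2})$. Outside this event, $|\mathcal S_{\sigma+u}|<e^x/3$, and so $\tau_v(x)\le\min\{\sigma+u,T\}$. We conclude that
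$$\mathbb P\big(\tau_v(x)-\tau_{v-1}(x)>u\big)=O(u^{-6/5}\log^2u),$$
which implies (24).

**Step 2: summing over variables.** Put $\kappa=\varepsilon^{1/8}$. If $\tau_v(x)>0$, consider the partial assignments counted by $Z_v$ just before time $\tau_v(x)$. At most $\varepsilon N/\kappa$ variables are starred in more than a fraction $\kappa$ of them. By symmetry among the first $v$ variables, $v$ is one of these with probability at most $\varepsilon N/(\kappa v)$.

If it is not, then $Z_{v-1}\ge(1-\kappa)e^x\ge e^{x-2\kappa}$ at that moment, so $\tau_v(x)\le\tau_{v-1}(x-2\kappa)$. Also, by monotonicity,
$$\int_{-N}^N\{\tau_{v-1}(x-2\kappa)-\tau_{v-1}(x)\}\,{\rm d}x\le2\kappa T .$$
By (24) and Hölder's inequality,
$$\mathbb E\int_{-N}^N\{\tau_N(x)-\tau_0(x)\}\,{\rm d}x\le\sum_{v=1}^N\Big\{2\kappa T+O(N)\Big(\frac{\varepsilon N}{\kappa v}\Big)^{1/7}\Big\}=O(\varepsilon^{1/8}N^2).\tag{25}$$

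**Step 3: conclusion.** Let $F'$ be the formula at time $T$, and let $s'=s(\alpha')\in[0,\log2]$. We have
$$Z(1/\varepsilon,F')\le\Xi(N\varepsilon,F')+(2/e)^N,$$
so whp $\Xi(N\varepsilon,F')\ge e^{N(s'-\varepsilon)}$. Starring one variable in each violated clause is a map that is at most $2^{\varepsilon N}$-to-one on these assignments. Hence $Z_N(T)\ge e^{N(s'-2\varepsilon)}$ whp.

Fix $\lambda\in(0,\frac12)$ and take $\varepsilon<\lambda/2$. Whp the clauses of $F$ arrive before time $(\alpha+\alpha')N/2$. Suppose that, in addition to these two likely events, $\Xi(0,F)<e^{N(s'-2\lambda)}$. Then
$$\tau_N(x)-\tau_0(x)\ge(\alpha'-\alpha)N/2\qquad\text{for all }x\in[N(s'-2\lambda),N(s'-\lambda)].$$
By (25) and Markov's inequality,
$$\limsup_{N\to\infty}\mathbb P\big(\Xi(0,F)<e^{N(s'-2\lambda)}\big)=O\Big(\frac{\varepsilon^{1/8}}{\lambda(\alpha'-\alpha)}\Big).$$
The left side does not depend on $\varepsilon$, so it is zero. Finally let $\lambda\downarrow0$ and $\alpha'\downarrow\alpha$, using the continuity of $s$ from Lemma 2. ∎
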